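\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\TPT}[1]{\R^{#1}/\R\ones}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}

\title{Tropical Fermat--Weber Points over Non-Finite Data:\\
A Short Proof of the Flow Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sabol and Yoshida extended the tropical Fermat--Weber problem to samples with coordinates in $\R\cup\{\pm\infty\}$, no point being identically $+\infty$ or $-\infty$. They showed that any optimal solution of an associated min-cost flow problem yields a Fermat--Weber point. We give a short, constructive proof that uses neither linear programming duality nor the Durier--Michelot theorem. Among the inequalities that a flow imposes on a point, those involving an infinite coordinate hold automatically, and the rest are solved by shortest walks on $n$ nodes. We also show that one optimal flow describes the whole Fermat--Weber set if each sample point has at most one infinite coordinate of each sign, and that this can fail otherwise.

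\medskip\noindent
\textbf{Keywords:} Location problem, Tropical metric, Min-cost flow, Difference constraints
\end{abstract}

\section{Introduction}\label{sec:intro}

Given sites $v_1,\ldots,v_m$, positive weights $w_i$, and a distance $d$, the \emph{Fermat--Weber problem} asks for the minimizers of
\[
f(x)=\sum_{i=1}^m w_i\,d(x,v_i).
\]
We write $\X$ for the set of solutions. In the tropical version, $x$ ranges over the quotient $\TPT{n}$ and $d$ is built from the largest and smallest coordinates of $v_i-x$.

Lin and Yoshida \cite{LY} studied this problem for the symmetric tropical metric. Com\u{a}neci and Joswig \cite{CJ} solved an asymmetric version by transportation, and in \cite{CJparam} they let the sites move to infinity along lines. Sabol, Barnhill, Yoshida, and Miura \cite{SBYM} interpolated between the two distances and obtained a min-cost flow problem as the dual. Sabol and Yoshida \cite{SY} then admitted sites with infinite coordinates, defining $\X$ by the condition $\zeros\in\partial f(x)$. Their main result \cite[Theorem~2]{SY} states that every optimal flow on a restricted network $\G^-$ yields a point of $\X$.

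The proof in \cite{SY} obtains a nonempty region from strong duality and from the correspondence between tropical sectors and normal cones. It then builds subgradients from the flow and appeals to a theorem of Durier and Michelot \cite{DM}. It is preceded by a limit argument inside normal cones, and by a cancellation argument for Kleene stars that deals with the arcs of infinite cost.

We prove the same theorem, under the same hypotheses, without these tools. Our observation is that a flow on $\G^-$ constrains $x$ only through \emph{finite} entries of the sample, and that both halves of the network impose constraints of the single form $x_k-x_j\le V_{ik}-V_{ij}$. One rerouting step shows that these constraints are consistent when the flow is optimal. The entire proof consists of Lemma~\ref{lem:union} and Theorem~\ref{thm:main}, and it quotes no other result. Section~\ref{sec:full}, which the proof does not need, asks whether one flow gives all of $\X$. We do not treat the inverse problems of \cite[Section~4]{SY}.

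Several ingredients are known. The reading of flow balance as a vanishing sum of subgradients is taken from \cite{SY}. For finite data, the description of cells by difference constraints goes back to Develin and Sturmfels \cite[Lemma~10]{DS}. Excluding negative cycles and then taking shortest walks is the classical construction of potentials for network flows \cite[Chapter~9]{AMO} and for cyclically monotone sets \cite[Theorem~24.8]{Roc}; see \cite{ASW} for transport with infinite costs. Auxiliary digraphs on one side of a bipartite network also occur in transportation algorithms such as \cite{Bre}.

\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{SY}. Let $[n]=\{1,\ldots,n\}$, and let $\zeros$ and $\ones$ be the all-zeros and all-ones vectors. For nonempty $K\subseteq[n]$, let $\Delta(K)\subset\R^n$ be the set of probability vectors that vanish outside $K$.

\subsection{Tropical Gauges}

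Each site has a \emph{bias} $\lambda_i\in[0,1]$. Put $\alpha_i=(1-\lambda_i)n$, $\beta_i=\lambda_in$, and $\delta_i=2\lambda_i-1$.

\begin{definition}[One-Infinity Tropical Pseudonorm, \cite{SBYM,SY}]
The tropical gauge with bias $\lambda_i$ is
\[
\gamma_i(u)=\alpha_i\max_j u_j-\beta_i\min_j u_j+\delta_i\sum_j u_j,\qquad u\in\R^n.
\]
\end{definition}

Taking subdifferentials term by term gives
\begin{equation}\label{eq:gauge}
\partial\gamma_i(u)=\alpha_i\,\Delta\bigl(\argmax_j u_j\bigr)-\beta_i\,\Delta\bigl(\argmin_j u_j\bigr)+\delta_i\ones .
\end{equation}
In \cite{SY} this sum of simplices is written, equivalently, as the convex hull of the sums of their vertices.

\subsection{The Tropical Fermat--Weber Problem}

Let $V_{ij}$ be the $j$-th coordinate of $v_i$. For a finite sample with weights $w_i>0$, the problem $\mathrm{TFW}$ is to minimize $f(x)=\sum_iw_i\gamma_i(v_i-x)$ over $\TPT{n}$.

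The associated network $\G$ has a node for each coordinate $j\in[n]$, and two \emph{sample nodes} $\phi_i,\psi_i$ for each $i\in[m]$. The arc $(i,j)$ runs from $\phi_i$ to $j$ at cost $V_{ij}$. The arc $(j,i')$ runs from $j$ to $\psi_i$ at cost $-V_{ij}$. With $\delta^w_{tot}=\sum_iw_i\delta_i$, a \emph{feasible flow} is a vector $\rho\ge0$ on the arcs such that
\begin{equation}\label{eq:balance}
\sum_j\rho_{ij}=w_i\beta_i,\qquad
\sum_j\rho_{ji'}=w_i\alpha_i\quad(i\in[m]),\qquad
\sum_i(\rho_{ij}-\rho_{ji'})=\delta^w_{tot}\quad(j\in[n]).
\end{equation}
The last sum is the \emph{net inflow} at $j$. The problem $\mathrm{MCF}$ asks for a feasible flow of least cost.

\section{Samples with Non-Finite Coordinates}\label{sec:main}

From now on $v_i\in(\R\cup\{\pm\infty\})^n$, while $x$ is always finite. The idea of the proof is already visible in the sample of \cite[Example~1]{SY}.

\begin{example}\label{ex:running}
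Let $v_1=(-\infty,2,2)$, $v_2=(0,-\infty,1)$, and $v_3=(0,2,-\infty)$, with all $w_i=1$ and $\lambda_i=1/2$. Requiring the first coordinate of $v_1-x$ to be smallest places no condition on $x$. Requiring the third to be largest means just $x_3\le x_2$. In both cases the infinite entry drops out.
\end{example}

We recall the hypothesis and the notion of solution used in \cite{SY}.

\begin{assumption}\label{ass}
No $v_i$ equals $(+\infty)\ones$ or $(-\infty)\ones$.
\end{assumption}

\begin{definition}[Tropical Fermat--Weber Set, {\cite[Definition~10]{SY}}]\label{def:fw}
Let $M_i(x)=\argmax_j(V_{ij}-x_j)$ and $N_i(x)=\argmin_j(V_{ij}-x_j)$, where infinite entries of the same sign are tied. Put
\[
\partial f(x)=\sum_iw_i\bigl(\alpha_i\,\Delta(M_i(x))-\beta_i\,\Delta(N_i(x))+\delta_i\ones\bigr).
\]
The optimal solutions of $\mathrm{TFW}$ are the points of $\X=\{x\in\TPT{n}:\zeros\in\partial f(x)\}$.
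\end{definition}

To relate this to \eqref{eq:gauge}, let $u_i$ be $v_i-x$ with its entries $\pm\infty$ replaced by $\pm R$. For all large $R$ the maximizing and minimizing indices are unchanged, so $\partial f(x)=\sum_iw_i\,\partial\gamma_i(u_i)$. For finite data this is the usual subdifferential of $f$ up to sign, and $\X$ is the set of minimizers.

\begin{definition}[Restricted Network, \cite{SY}]\label{def:network}
The subnetwork $\G^-$ of $\G$ retains
\begin{itemize}
\item the arc $(i,j)$ if $V_{ij}=-\infty$, or if $V_{ij}$ is finite and $v_i$ has no coordinate $-\infty$;
\item the arc $(j,i')$ if $V_{ij}=+\infty$, or if $V_{ij}$ is finite and $v_i$ has no coordinate $+\infty$.
\end{itemize}
Flows on $\G^-$ vanish on all other arcs. Each retained arc of cost $-\infty$ is given a real \emph{replacement cost}.
\end{definition}

In \cite{SY} all replacement costs equal one constant. Here they may be chosen freely, arc by arc.

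The points that a feasible flow $\rho$ yields are those of its \emph{cell},
\[
\C(\rho)=\bigl\{x\in\TPT{n}:\ \rho_{ij}>0\Rightarrow j\in N_i(x)\ \text{ and }\ \rho_{ji'}>0\Rightarrow j\in M_i(x),\ \text{ for all }i,j\bigr\}.
\]

\begin{lemma}\label{lem:union}
Under Assumption~\ref{ass}, $\X$ is the union of the cells of the feasible flows on $\G^-$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:fw}, $x\in\X$ if and only if there are vectors
\[
(\rho_{ij})_j\in w_i\beta_i\,\Delta(N_i(x)),\qquad(\rho_{ji'})_j\in w_i\alpha_i\,\Delta(M_i(x))\qquad(i\in[m])
\]
with $\sum_i(\rho_{ji'}-\rho_{ij})+\delta^w_{tot}=0$ for all $j$. This says exactly that $\rho\ge0$ satisfies \eqref{eq:balance} and $x\in\C(\rho)$. Such a $\rho$ uses only arcs of $\G^-$. Indeed, if $j\in N_i(x)$, then $V_{ij}=-\infty$ when $v_i$ has such a coordinate, and otherwise $V_{ij}$ is finite by Assumption~\ref{ass}. The case $j\in M_i(x)$ is symmetric.
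\end{proof}

It remains to find a point in the cell of an optimal flow. Call a triple $(i,j,k)$ with $j\ne k$ \emph{active} if $\rho_{ij}>0$ or $\rho_{ki'}>0$. Let $\HH(\rho)$ be the digraph on $[n]$ that has an arc $j\to k$ of length $V_{ik}-V_{ij}$ for each active triple in which $V_{ij}$ and $V_{ik}$ are both finite.

\begin{theorem}[cf.\ {\cite[Theorem~2]{SY}}]\label{thm:main}
Let $v_1,\ldots,v_m\in(\R\cup\{\pm\infty\})^n$ satisfy Assumption~\ref{ass}, with $w_i>0$ and $\lambda_i\in[0,1]$. Let $\rho$ be any optimal solution of $\mathrm{MCF}$ on $\G^-$, for any replacement costs. Then
\[
\emptyset\ne\C(\rho)\subseteq\X .
\]
Explicitly, let $x^*_k$ be the least length of a walk in $\HH(\rho)$ that ends at $k$, the empty walk included. Then $x^*$ is finite and lies in $\C(\rho)$, so it is an optimal solution of $\mathrm{TFW}$.
\end{theorem}

\begin{proof}
The inclusion is given by Lemma~\ref{lem:union}. By definition, $x\in\C(\rho)$ if and only if
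\begin{equation}\label{eq:active}
V_{ij}-x_j\le V_{ik}-x_k\qquad\text{for every active triple }(i,j,k).
\end{equation}
If $V_{ij}$ or $V_{ik}$ is infinite, this inequality holds for every $x$. For when $\rho_{ij}>0$, Definition~\ref{def:network} shows that either $V_{ij}=-\infty$, or $V_{ij}$ is finite and the infinite entry $V_{ik}$ is $+\infty$. The case $\rho_{ki'}>0$ is symmetric. So \eqref{eq:active} says only that $x_k\le x_j+\ell$ for each arc $j\to k$ of $\HH(\rho)$, where $\ell$ is its length.

Each such arc describes a way to reroute $\rho$. If $\rho_{ij}>0$, move $\varepsilon$ units from $(i,j)$ to $(i,k)$. Otherwise move $\varepsilon$ units from $(k,i')$ to $(j,i')$. The receiving arc lies in $\G^-$, because the other arc does and both entries are finite. Either move keeps the totals at the sample nodes, shifts $\varepsilon$ units of net inflow from $j$ to $k$, and changes the cost by $\varepsilon\ell$. Making these moves along a directed cycle, with a small $\varepsilon>0$, therefore gives a feasible flow. Since $\rho$ is optimal, no cycle of $\HH(\rho)$ has negative length.

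Deleting a cycle from a walk thus never increases its length, so $x^*_k$ is attained by one of finitely many paths. Appending an arc $j\to k$ to a shortest walk ending at $j$ gives $x^*_k\le x^*_j+\ell$. Hence $x^*\in\C(\rho)$.
\end{proof}

The feasible flows form a compact set, so $\mathrm{MCF}$ has an optimum whenever it is feasible. Lemma~\ref{lem:union} and Theorem~\ref{thm:main} therefore also prove the criterion noted in \cite{SY}: under Assumption~\ref{ass}, $\X\ne\emptyset$ if and only if $\G^-$ carries a feasible flow.

\begin{example}
In Example~\ref{ex:running}, every feasible flow has $\rho_{11}=\rho_{22}=\rho_{33}=3/2$, and the optimal one has $\rho_{31'}=\rho_{12'}=\rho_{23'}=3/2$. The digraph $\HH(\rho)$ is the cycle $1\to2\to3\to1$, with lengths $2,0,-1$. Hence $x^*=(-1,0,0)$, and in the plane $x_1=0$ the cell is the triangle $1\le x_3\le x_2\le2$.
\end{example}

\begin{remark}
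Theorem~\ref{thm:main} covers both ways in which \cite{SY} passes from a flow to a point.

The first uses the vectors $p_i$ with entries $(\rho_{ji'}-\rho_{ij})/w_i+\delta_i$, and the ``elementary convex set'' of those $x$ for which each $p_i$ is a subgradient of $\gamma_i$ at $v_i-x$. For finite $u$, \eqref{eq:balance} gives
\[
w_i\bigl(\gamma_i(u)-\langle p_i,u\rangle\bigr)=\sum_j\rho_{ji'}\bigl(\max_ku_k-u_j\bigr)+\sum_j\rho_{ij}\bigl(u_j-\min_ku_k\bigr)\ge0,
\]
and $p_i\in\partial\gamma_i(u)$ exactly when equality holds. Taking for $u$ the truncation of $v_i-x$ used after Definition~\ref{def:fw} shows that this set is $\C(\rho)$.

The second uses the shortest-path distances $D^*_{jk}$ between coordinate nodes in the residual graph of $\rho$. Each arc of $\HH(\rho)$ is a two-step residual walk of the same length, through $\phi_i$ or $\psi_i$. So every finite $x$ with $x_k-x_j\le D^*_{jk}$ for all $j,k$ lies in $\C(\rho)$. No replacement cost occurs among the lengths in $\HH(\rho)$, which is why we need no counterpart of \cite[Lemma~3]{SY}.
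\end{remark}

\section{Recovering the Full Fermat--Weber Set}\label{sec:full}

For finite data, the Durier--Michelot theorem, as stated in \cite[Theorem~1]{SY}, shows further that $\C(\rho)$ is bounded and equals $\X$. The equality persists when no two infinite coordinates of a site are tied.

\begin{proposition}\label{prop:equal}
In the setting of Theorem~\ref{thm:main}, suppose that each $v_i$ has at most one coordinate $+\infty$ and at most one coordinate $-\infty$. Then $\C(\rho)=\X$.
\end{proposition}

\begin{proof}
Let $x\in\X$. By Lemma~\ref{lem:union}, $x\in\C(\sigma)$ for some feasible flow $\sigma$. Subtract $x_j$ from the cost of each arc $(i,j)$, and add $x_j$ to the cost of each arc $(j,i')$. By \eqref{eq:balance}, the cost of every feasible flow changes by $-\delta^w_{tot}\sum_jx_j$, so $\rho$ remains optimal. The cheapest arcs at $\phi_i$ are now exactly those with $j\in N_i(x)$, and the cheapest at $\psi_i$ are those with $j\in M_i(x)$. Here we use the hypothesis: an arc with a replacement cost is the only arc at its sample node. Thus $\sigma$ uses only cheapest arcs. The flow $\rho$ has the same total at each sample node and costs no more, so it too uses only cheapest arcs. That is, $x\in\C(\rho)$.
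\end{proof}

The hypothesis cannot simply be dropped.

\begin{example}\label{ex:counter}
Let $v_1=(0,0,0)$ and $v_2=(-\infty,-\infty,0)$, with $w_i=\lambda_i=1$. Then $\alpha_i=0$, $\beta_i=3$, and $\delta^w_{tot}=2$. The feasible flows on $\G^-$ are given by
\[
(\rho_{1j})_j=(2-a,\,a-1,\,2),\qquad(\rho_{2j})_j=(a,\,3-a,\,0),\qquad1\le a\le2 .
\]
With a common replacement cost, all of them are optimal. We have $N_1(x)=\argmax_jx_j$ and $N_2(x)=\{1,2\}$. The cell is therefore the ray $\{x_1=x_3\ge x_2\}$ for $a=1$, the ray $\{x_2=x_3\ge x_1\}$ for $a=2$, and their common endpoint for $1<a<2$. By Lemma~\ref{lem:union}, $\X$ is the union of the two rays. It is unbounded, it is not convex, and it is not the cell of any flow.
\end{example}

So neither conclusion of the Durier--Michelot theorem extends to all non-finite samples. This does not affect the statement of \cite[Theorem~2]{SY}, which asserts only that an optimal flow yields a solution.

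\section{Discussion}\label{sec:discussion}

Under Assumption~\ref{ass}, the flow theorem for non-finite data reduces to a system of difference constraints in $n$ variables. The infinite coordinates decide which arcs may carry flow. Once a flow is fixed they impose nothing on $x$, and optimality of the flow makes the remaining constraints consistent.

When a site has several infinite coordinates of the same sign, $\X$ can have several maximal cells, as in Example~\ref{ex:counter}. It would be interesting to bound their number and to enumerate them efficiently.

\end{document}
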